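# Groupwise Envelopes from Two Matrix Means: An Asymptotically Efficient Estimator in Closed Form

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** The groupwise envelope model of Park, Su and Zhu is fitted by a nonconvex optimization that involves one residual covariance matrix per group. We ask how much of these matrices the model uses, and whether the optimization is needed. We show that the envelope and its normal-theory information depend on the groups only through two matrices: the harmonic mean of the error covariances and the pooled within-group covariance of the responses. From this pair, one quadratic eigenvalue problem produces a real symmetric matrix whose column space is exactly the envelope. With fixed dimensions and finite fourth moments, the span of the leading eigenvectors of its sample version agrees with the global maximizer of the normal likelihood up to $O_P(n^{-1})$. The estimator is therefore asymptotically efficient under normal errors. To our knowledge this is new even for one group. The proof gives a second-order perturbation bound that requires bounded spectra and a margin of minimality for the envelope, but no eigenvalue gaps in the covariance matrices. Its constants are free of all dimensions, and for normal errors it gives limit theorems in which the dimensions grow.

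**KEY WORDS:** Dimension reduction, Envelope model, Harmonic mean, Quadratic eigenvalue problem, Spectral factorization.

## 1. Introduction

Imaging genetic studies regress many brain measurements on genetic variants, often in groups of subjects that differ in both their coefficients and their error covariances. With $L$ groups, the model is

$$Y_{(l)j}=\mu_{(l)}+\beta_{(l)}X_{(l)j}+\varepsilon_{(l)j},\qquad l=1,\dots,L,\quad j=1,\dots,n_{(l)},\tag{1}$$

where $Y_{(l)j}\in\mathbb R^r$, $X_{(l)j}\in\mathbb R^p$ with $p\ge1$, and the errors have mean zero and covariance $\Sigma_{(l)}\succ0$. Building on Cook et al. (2010) and Su and Cook (2013), Park et al. (2017) gained efficiency by letting the groups share one envelope. Osumi et al. (2026) have carried the groupwise idea over to the predictors.

The objective function of Park et al. contains all $L$ residual covariance matrices. Their asymptotic variance, however, involves the groups' covariances in its information matrix only through an average of those matrices and an average of their inverses. This suggests a question that appears not to have been asked. Do two averages carry all that the groups know about the envelope, and can the envelope be read off from them without any search?

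Reduced-rank regression has an efficient solution in terms of eigenvectors (Anderson, 1951). We know of none for envelopes, even when $L=1$. Likelihood-based algorithms (Cook and Zhang, 2016, 2018; Cook et al., 2016) solve nonconvex problems. Partial least squares needs no optimization but is in general less efficient (Cook et al., 2013). Methods that select eigenvectors of one covariance matrix rely on its eigenvalues being separated (Eck et al., 2020; Zhang et al., 2023). Efficiency can be recovered by a Newton step from a $\sqrt n$-consistent pilot estimate, computed for each candidate dimension.

We make three contributions. First, we show that the groupwise envelope is the ordinary envelope of a pair of matrix means and has the same information. Second, we construct from that pair one symmetric matrix whose leading eigenvectors match the global likelihood maximizer to first order. It needs no pilot estimate or tuning parameter, and it serves all candidate dimensions at once. Third, we prove a dimension-free perturbation bound, which allows the numbers of responses, predictors and groups, and the envelope dimension itself, to grow.

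Several ingredients come from elsewhere. Placing covariance differences inside a reducing subspace goes back at least to Wang et al. (2019); see also Cook and Forzani (2008). Our description of immaterial directions is the controllability test of Hautus (1969). Our matrix is, up to a constant, the gap between the extreme solutions of a Riccati equation (Willems, 1971), and it is computed by the method of Laub (1979). What we add is the reduction to two means, the statistical efficiency of these eigenvectors, and the perturbation bound.

Section 2 reviews the model and defines the estimator. Section 3 states its properties, Section 4 works out one-dimensional envelopes, and Section 5 concludes. Proofs are in the Appendix.

## 2. Methods

### 2.1 A Review of the Groupwise Envelope Model

We write $P_{\mathcal S}$ for the orthogonal projection onto $\mathcal S$, $\|\cdot\|$ for the spectral norm, $\preceq$ for the Loewner order and $B^*$ for the conjugate transpose. The imaginary part $\operatorname{Im}B$ is taken entrywise. For $H\succ0$, $\mathcal E_H(U)$ is the smallest reducing subspace of $H$ that contains $\operatorname{span}(U)$.

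Let $n=\sum_l n_{(l)}$ and $f_{(l)}=n_{(l)}/n$. The predictors are nonrandom and centered within groups, with sample covariances $\Sigma_{X(l)}\succ0$. Let $b_{(l)}$ be the least squares estimator of $\beta_{(l)}$. Let $S_{(l)}$ be the residual covariance with divisor $n_{(l)}$, assumed invertible.

Call a subspace *admissible* if orthonormal bases $\Gamma$ of it and $\Gamma_0$ of its complement satisfy

$$\beta_{(l)}=\Gamma\eta_{(l)},\qquad \Sigma_{(l)}=\Gamma\Omega_{(l)}\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T,\qquad l=1,\dots,L.\tag{2}$$

Let $\mathcal E$ be the smallest admissible subspace, which exists by Proposition 1 below, and let $u=\dim\mathcal E$. Park et al. assume (2) for the smallest subspace that reduces every $\Sigma_{(l)}$ and contains every $\operatorname{span}(\beta_{(l)})$. Under their model that subspace is $\mathcal E$. From now on $\Gamma$ spans $\mathcal E$, and we write $B_{11}=\Gamma^TB\Gamma$, $B_{01}=\Gamma_0^TB\Gamma$, and so on.

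The profile normal log likelihood is a constant minus $nF/2$, where

$$F(G)=\sum_l f_{(l)}\log|G^TS_{(l)}G|+\log|G^T\hat N^{-1}G|,\qquad \hat N=\sum_l f_{(l)}\big(S_{(l)}+b_{(l)}\Sigma_{X(l)}b_{(l)}^T\big),\tag{3}$$

and $G$ has orthonormal columns. Let $\hat{\mathcal E}$ be a global minimizer in dimension $u$, and put $\hat\beta_{(l)}=P_{\hat{\mathcal E}}b_{(l)}$. Under normal errors, Proposition 2 of Park et al. gives the asymptotic variance of $\sqrt n\operatorname{vec}(\hat\beta_{(l)})$ as

$$V_{(l)}=f_{(l)}^{-1}\Sigma_{X(l)}^{-1}\otimes\Gamma\Omega_{(l)}\Gamma^T+(\eta_{(l)}^T\otimes\Gamma_0)T^{-1}(\eta_{(l)}\otimes\Gamma_0^T),$$

where the information for the envelope is

$$T=\sum_l f_{(l)}\big\{(\eta_{(l)}\Sigma_{X(l)}\eta_{(l)}^T+\Omega_{(l)})\otimes\Omega_0^{-1}+\Omega_{(l)}^{-1}\otimes\Omega_0-2I\big\}.$$

### 2.2 Formulation through Two Means

Put $\Delta_{(l)}=\beta_{(l)}\Sigma_{X(l)}\beta_{(l)}^T$ and define

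$$H=\Big(\sum_l f_{(l)}\Sigma_{(l)}^{-1}\Big)^{-1},\qquad N=\sum_l f_{(l)}(\Sigma_{(l)}+\Delta_{(l)}).$$

Expanding the right side below shows that

$$N-H=\sum_l f_{(l)}\big\{(\Sigma_{(l)}-H)\Sigma_{(l)}^{-1}(\Sigma_{(l)}-H)+\Delta_{(l)}\big\}\succeq0.\tag{4}$$

To any real pair $0\prec H\preceq N$ we attach the matrix polynomial

$$\Phi(z)=z^2H^{-1}-2zI+N=(zI-H)H^{-1}(zI-H)+(N-H).\tag{5}$$

It is positive semidefinite for real $z$. Hence, as shown in Appendix A, there is a unique complex matrix $R$ with all eigenvalues in the closed upper half-plane such that

$$\Phi(z)=(zI-R^*)H^{-1}(zI-R).\tag{6}$$

We define the *envelope matrix* of the pair as

$$M=H^{-1}\operatorname{Im}R.$$

It is real and symmetric, and it does not change when $H$ and $N$ are multiplied by the same constant. If $H$ and $N$ commute, then $M=(H^{-1}N-I)^{1/2}$. For one group, the squared eigenvalues of $M$ are then the classical roots of multivariate analysis of variance.

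### 2.3 Estimation Procedure

Let $\hat H=(\sum_l f_{(l)}S_{(l)}^{-1})^{-1}$. Identity (4) also holds in the sample, so $\hat H\preceq\hat N$. The estimator is computed as follows.

- Find the eigenvalues with positive imaginary part of the $2r\times2r$ matrix
$$\mathcal A=\begin{pmatrix}0&I\\-\hat H\hat N&2\hat H\end{pmatrix},$$
and a basis $\binom{B_1}{B_2}$ of their invariant subspace.
- Set $\hat M=\hat H^{-1}\operatorname{Im}(B_2B_1^{-1})$.
- Let $\tilde{\mathcal E}_k$ be the span of the $k$ leading eigenvectors of $\hat M$, for $k=0,\dots,r$.
- Set $\tilde\beta_{(l)}=P_{\tilde{\mathcal E}_u}b_{(l)}$.

Under normal errors $\mathcal A$ almost surely has no real eigenvalue. If it has one, $\hat M$ is defined by (6). The procedure uses $L+1$ inversions, one Schur decomposition, one linear solve and one symmetric eigendecomposition. This is the sense in which it has a closed form.

When $u$ is unknown, we let $\tilde u$ minimize $nF(\tilde{\mathcal E}_k)+\nu(k)\log n$, where $\nu(k)=Lkp+(L-1)k(k+1)/2$. This is the BIC of Park et al., evaluated along one nested sequence of subspaces.

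## 3. Theoretical Properties

**PROPOSITION 1:** *A subspace is admissible if and only if it reduces $H$ and contains $\operatorname{span}(N-H)$. Consequently*

$$\mathcal E=\mathcal E_H(N-H),\qquad T=N_{11}\otimes\Omega_0^{-1}+H_{11}^{-1}\otimes\Omega_0-2I.\tag{7}$$

These are the envelope and information of a single homoscedastic regression with error covariance $H$ and signal $N-H$. By (4), heteroscedasticity acts as additional signal, equal to the arithmetic mean of the covariances minus their harmonic mean.

The next two results concern an arbitrary pair $0\prec H\preceq N$, with $\Omega_0=H_{00}$ and with $\mathcal E$ and $T$ defined by (7).

**PROPOSITION 2:** *There is a $\tau>0$ such that*

$$\Phi_{11}(t)\succeq\tau I\quad\text{for all real }t.\tag{8}$$

*Moreover,*

$$M=\Gamma\Big\{\frac1\pi\int_{-\infty}^{\infty}\Phi_{11}(t)^{-1}dt\Big\}^{-1}\Gamma^T.$$

*Thus $M$ is positive semidefinite and $\operatorname{span}(M)=\mathcal E$.*

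The best $\tau$ is the minimum of $v^TNv-(v^TH^{-1}v)^{-1}$ over unit vectors $v\in\mathcal E$. It is small only when some direction in $\mathcal E$ is nearly immaterial, so we call it the margin of minimality.

Many matrices have column space $\mathcal E$. What distinguishes $M$ is the way its eigenvectors respond to perturbation.

**PROPOSITION 3:** *Suppose that $\kappa^{-1}I\preceq H\preceq N\preceq\kappa I$ and that (8) holds. There are constants $c,C>0$, depending only on $\kappa$ and $\tau$, with the following property. Let $\hat H\preceq\hat N$ be real symmetric matrices such that, for some $\epsilon\le c$,*

$$\|\hat H-H\|\le\epsilon,\qquad\|\hat N-N\|\le\epsilon,\qquad\|(\hat N-\hat H)_{00}\|\le\epsilon^2.\tag{9}$$

*Define $A\in\mathbb R^{(r-u)\times u}$ by*

$$T\operatorname{vec}(A)=\operatorname{vec}(D),\qquad D=\Omega_0^{-1}\hat N_{01}+\Omega_0(\hat H^{-1})_{01}.\tag{10}$$

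*Then the nonzero eigenvalues of $M$ are at least $c$, $\|\hat M-M\|\le C\epsilon$, $\|A\|\le C\epsilon$, and*

$$\big\|P_{\tilde{\mathcal E}_u}-P_{\mathcal E}-\Gamma_0A\Gamma^T-\Gamma A^T\Gamma_0^T\big\|\le C\epsilon^2.$$

To first order, $D$ is the likelihood score for the envelope. The eigenvectors of $\hat M$ therefore move by the inverse information times the score. The eigenvalues of $\Omega_0$ may be repeated and may coincide with those of $H_{11}$.

The last condition in (9) holds in model (1), up to a constant. It also holds whenever $\hat N-\hat H=\hat B\hat B^T$ with $\|\Gamma_0^T\hat B\|\le\epsilon$, which is the usual situation in the model-free setting of Cook and Zhang (2016). Since the $\tilde{\mathcal E}_k$ are nested, an underfitted estimate lies within $O(\epsilon)$ of a subspace of $\mathcal E$.

**PROPOSITION 4:** *In model (1), let $r,p,L$ and the parameters be fixed. Let each $f_{(l)}$ converge to a positive limit and each $\Sigma_{X(l)}$ to a positive definite limit. Let the errors be independent, identically distributed within groups, and have finite fourth moments. Then:*

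*(a) $\|P_{\tilde{\mathcal E}_u}-P_{\hat{\mathcal E}}\|$, $\|\tilde\beta_{(l)}-\hat\beta_{(l)}\|$ and $n\{F(\tilde{\mathcal E}_u)-F(\hat{\mathcal E})\}$ are all $O_P(n^{-1})$.*

*(b) The same holds with $\tilde{\mathcal E}_u$ replaced by a global minimizer, in dimension $u$, of $\log|G^T\hat HG|+\log|G^T\hat N^{-1}G|$.*

*(c) $\Pr(\tilde u=u)\to1$.*

By (a), $\tilde\beta_{(l)}$ has the same limit law as the estimator of Park et al. Under normal errors its asymptotic variance is $V_{(l)}$. Taking $L=1$ gives an efficient closed-form estimator for the model of Cook et al. (2010). Part (b) shows that ordinary envelope software fits the groupwise model efficiently when given $(\hat H,\hat N)$, provided it finds the global minimum. Part (c) parallels the result of Zhang and Mai (2018) for optimized objectives.

**PROPOSITION 5:** *In model (1), let the errors be independent and normal, and let $r,p,L,u$ and the parameters vary with $n$. Suppose that, for fixed $\kappa$ and $\tau$, condition (8) holds and*

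$$\kappa^{-1}I\preceq\Sigma_{(l)}\preceq\Sigma_{(l)}+\Delta_{(l)}\preceq\kappa I\quad\text{for all }l.$$

*Suppose also that $\rho=(r+p+\log L)/\min_l n_{(l)}\to0$. Then:*

*(a) $\|P_{\tilde{\mathcal E}_u}-P_{\mathcal E}\|=O_P(\rho^{1/2})$. With probability tending to one, exactly $u$ eigenvalues of $\hat M$ exceed $\rho^{1/4}$.*

*(b) Let $\|a\|=1$, $x^T\Sigma_{X(l)}^{-1}x=1$ and $v=(x\otimes a)^TV_{(l)}(x\otimes a)>0$. If $n\rho^2/v\to0$, then*

$$(n/v)^{1/2}\,a^T(\tilde\beta_{(l)}-\beta_{(l)})x\xrightarrow{d}N(0,1).$$

There is no restriction on $u$, which may be proportional to $r$. For a bounded number of groups of comparable size, (a) requires $r+p=o(n)$. If also $v$ is bounded away from zero, (b) holds when $r+p=o(\sqrt n)$.

## 4. One-Dimensional Envelopes

The data analysis of Park et al. selected $u=1$, and in this case everything is explicit. Let $\bar\Omega$ and $h$ be the weighted arithmetic and harmonic means of the scalars $\Omega_{(l)}$. Let $s=\sum_lf_{(l)}\eta_{(l)}\Sigma_{X(l)}\eta_{(l)}^T$. Then

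$$M=\{(\bar\Omega+s)/h-1\}^{1/2}\,\Gamma\Gamma^T.$$

An eigenvalue $\omega$ of $\Omega_0$ contributes to $T$ the eigenvalue

$$\omega^{-1}\big\{s+(\bar\Omega-h)+(\omega-h)^2/h\big\}.$$

The three terms come from the regression signal, from heteroscedasticity, and from the separation of material and immaterial variances. The eigenvector of $\hat M$ combines all three with the efficient weights.

The harmonic mean matters. Suppose that $s>0$, the errors are normal, and $\hat H$ is replaced by the pooled residual covariance. Proposition 3 still applies, and the covariance calculation in the proof of Proposition 5 gives the information $\omega^{-1}\{s+(\omega-\bar\Omega)^2/\bar\Omega\}$. Take two equal groups with $\Omega_{(l)}=1\pm d$, where $0<d<1$, and take $\omega=1$. The information is then $s$ for the pooled covariance and $s+d^2/(1-d^2)$ for the harmonic mean. The ratio is unbounded as $s\to0$.

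Avoiding the search also matters. Let $e$ be the eigenvector in $\mathcal E^\perp$ for a simple eigenvalue $\omega$ of $\Omega_0$. Consider the population version of $F$ at $e$. Its second-order coefficients are $\omega'/\omega+\omega/\omega'-2>0$ toward the other immaterial eigenvectors, and $\bar\Omega/\omega+\omega/(\bar\Omega+s)-2$ toward $\Gamma$, with no cross terms. So $e$ is a strict local minimizer whenever

$$(\omega-\bar\Omega-s)^2>s(\bar\Omega+s).$$

The population likelihood can thus have $r-1$ spurious local maximizers, each orthogonal to the envelope, while $M$ has rank one.

## 5. Conclusion

To first order, the groups inform the envelope through two matrix means, and that information can be extracted by linear algebra alone. The construction applies to any envelope $\mathcal E_H(U)$ whose estimates satisfy (9).

The comparison with the global likelihood maximizer is proved only for fixed dimensions. The constants deteriorate as $\tau\to0$, and we have not studied finite-sample performance numerically. Proposition 5 also needs every group to be large relative to $r+p$. It therefore does not cover the imaging data of Park et al., whose smaller group has 304 subjects, 93 responses and more than 205 predictors.

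## APPENDIX

We write $z-R$ for $zI-R$.

### A: Construction of the envelope matrix

We use the following factorization theorem (Gohberg et al., 1982, Chapter 12). A monic Hermitian matrix polynomial that is positive semidefinite on the real line equals $B(\bar z)^*B(z)$ for a monic matrix polynomial $B$ that is invertible in the open lower half-plane. Applying it to $H^{1/2}\Phi(z)H^{1/2}$ gives (6).

For uniqueness, let $R'$ be a second solution and put

$$E(z)=H^{-1/2}(z-R')(z-R)^{-1}H^{1/2}.$$

This rational function is unitary on the real line, so it has no real poles. Neither $E$ nor $E^{-1}$ has poles in the open lower half-plane. The identity $E(z)=\{E(\bar z)^{-1}\}^*$ then excludes poles in the upper half-plane. Since $E(\infty)=I$, we get $E\equiv I$ and $R'=R$.

Comparing coefficients in (6) gives

$$H^{-1}R+R^*H^{-1}=2I,\qquad R^*H^{-1}R=N.\tag{A.1}$$

The imaginary part of the first equation says that $M$ is symmetric. Because $\Phi$ has real coefficients, we also have $\Phi(z)=(z-R^T)H^{-1}(z-\bar R)$. Thus

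$$\Phi(z)(z-R)^{-1}=(z-R^*)H^{-1},\qquad\Phi(z)(z-\bar R)^{-1}=(z-R^T)H^{-1}.$$

Subtracting yields

$$(z-R)^{-1}-(z-\bar R)^{-1}=2i\,\Phi(z)^{-1}M.\tag{A.2}$$

By (A.1), $\hat H^{-1}\hat R^2-2\hat R+\hat N=0$. Hence the columns of $\binom{I}{\hat R}$ span an invariant subspace on which $\mathcal A$ acts as $\hat R$. The eigenvalues of $\mathcal A$ are the zeros of $\det\hat\Phi$, namely those of $\hat R$ and their conjugates. If none is real, it follows that $\hat R=B_2B_1^{-1}$.

By (4) and (5), a real zero requires an eigenvector $w$ of $S_{(1)}$ with $b_{(1)}^Tw=0$. Under normal errors this has probability zero, because $S_{(1)}$ almost surely has simple eigenvalues and is independent of $b_{(1)}$, which has a density.

### B: Proofs of the results in Section 3

**Proof of Proposition 1.** Let $G_0$ be a basis of $\mathcal S^\perp$. If $\mathcal S$ is admissible, it reduces $H$, and $(\Sigma_{(l)}-H)G_0=0$ and $\beta_{(l)}^TG_0=0$ for all $l$. By (4), $(N-H)G_0=0$.

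Conversely, suppose that $\mathcal S$ reduces $H$ and $(N-H)G_0=0$. Every term in (4) is positive semidefinite, so $\Sigma_{(l)}G_0=HG_0$ and $\beta_{(l)}^TG_0=0$ for all $l$. This is (2). The formula for $T$ follows by summing its terms over $l$. ∎

**Proof of Proposition 2.** Suppose that $w^T\Phi(t)w=0$ for a real $t$ and a nonzero $w\in\mathcal E$. By (5), $Hw=tw$ and $(N-H)w=0$. Then $\mathcal E\cap w^\perp$ reduces $H$ and contains $\operatorname{span}(N-H)$, contradicting minimality. Since $\Phi_{11}(t)$ grows quadratically, (8) follows.

In the basis $(\Gamma,\Gamma_0)$, $\Phi$ is block diagonal, with blocks $\Phi_{11}(z)$ and $\Omega_0^{-1}(z-\Omega_0)^2$. By uniqueness, $R$ has blocks $R_1$ and $\Omega_0$, where $R_1$ is the factor of $\Phi_{11}$. By (8), $R_1$ has no real eigenvalue. Integrate (A.2) for $\Phi_{11}$ over the real line and close the contour upward. This gives

$$2\pi iI=2i\int\Phi_{11}(t)^{-1}dt\;M_{11}.$$

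The other blocks of $M$ vanish. ∎

**Proof of Proposition 3.** Here $O(\alpha)$ denotes a matrix of spectral norm at most $C\alpha$. All constants depend only on $\kappa$ and $\tau$, and $\epsilon$ is small in terms of them. Empty blocks are omitted if $u=0$ or $u=r$.

*Step 1: locating the roots.* For real $t$, both $\tau I$ and $(t^2/\kappa-2|t|)I$ are lower bounds for $\Phi_{11}(t)$. So $\Phi_{11}(t)\succeq c(1+t^2)I$. For real $y$ with $|y|\le1$,

$$\|\Phi_{11}(t+iy)-\Phi_{11}(t)\|\le C|y|(1+|t|).$$

Hence there is a $\delta>0$ such that $\Phi_{11}(z)^{-1}=O\{(1+|z|^2)^{-1}\}$ on the strip $|\operatorname{Im}z|\le\delta$.

Let $\mathcal D$ be the open rectangle $|\operatorname{Re}z|<2\kappa$, $|\operatorname{Im}z|<\delta$. On the closed strip with $\mathcal D$ removed, the same bound holds for $\Phi_{00}(z)^{-1}=\Omega_0(z-\Omega_0)^{-2}$. Since $\hat\Phi-\Phi=O\{\epsilon(1+|z|^2)\}$, a Neumann series gives, on that set,

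$$\hat\Phi(z)^{-1}=\Phi(z)^{-1}+O\{\epsilon(1+|z|^2)^{-1}\}.\tag{B.1}$$

The corresponding statement for $\hat\Phi_{11}^{-1}$ holds on the whole strip. Therefore

$$\zeta(z):=-\hat\Phi_{11}(z)^{-1}\hat\Phi_{10}(z)=-\Phi_{11}(z)^{-1}\hat\Phi_{10}(z)+O(\epsilon^2)\tag{B.2}$$

is analytic and $O(\epsilon)$ on the strip.

Every convex combination of $\Phi$ and $\hat\Phi$ is invertible on $\partial\mathcal D$. By the argument principle, $\det\hat\Phi$ has $2(r-u)$ zeros in $\mathcal D$. Since $\mathcal D$ is symmetric under conjugation, $\hat R$ has $r-u$ eigenvalues in $\mathcal D$. Its other $u$ eigenvalues lie above the strip.

By (A.1), $\hat R$ and $\hat M$ are $O(1)$. On $\partial\mathcal D$ we have

$$(z-\hat R)^{-1}=\hat\Phi(z)^{-1}(z-\hat R^*)\hat H^{-1}=O(1).$$

*Step 2: an invariant subspace near $\mathcal E^\perp$.* Let $\oint$ denote integration around $\partial\mathcal D$, divided by $2\pi i$. Let $\Pi=\oint(z-\hat R)^{-1}dz$, a projection of rank $r-u$.

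The matrix $\hat\Phi(z)(z-\hat R)^{-1}$ is a polynomial. Multiply its first block row by $\hat\Phi_{11}(z)^{-1}$. This shows that

$$\Gamma^T(z-\hat R)^{-1}-\zeta(z)\Gamma_0^T(z-\hat R)^{-1}$$

is analytic on the strip. Hence

$$\Gamma^T\Pi=\oint\zeta(z)\Gamma_0^T(z-\hat R)^{-1}dz=O(\epsilon).\tag{B.3}$$

The range of $\Pi$ therefore has a basis $\Gamma_0+\Gamma Z$, with $Z=O(\epsilon)$ complex. It is invariant under $\hat R$, so

$$\hat R(\Gamma_0+\Gamma Z)=(\Gamma_0+\Gamma Z)\Lambda\tag{B.4}$$

for some $\Lambda=O(1)$. Multiplying (B.3) on the right by $\Gamma_0+\Gamma Z$ gives

$$Z=\oint\zeta(z)(z-\Lambda)^{-1}dz.\tag{B.5}$$

*Step 3: $\Lambda=\Omega_0+O(\epsilon)$.* The real roots of $\det\Phi$ are multiple, so a general perturbation of size $\epsilon$ could move them by $\sqrt\epsilon$. The last condition in (9) prevents this.

Let $W=(\Gamma_0+\Gamma Z)(I+Z^*Z)^{-1/2}$. It has orthonormal columns and equals $\Gamma_0+O(\epsilon)$. Also $\hat RW=W\Lambda'$ with $\Lambda'=\Lambda+O(\epsilon^2)$. Put $H_0=(W^*\hat H^{-1}W)^{-1}$ and $N_0=W^*\hat NW$. Compressing (A.1) by $W$ gives

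$$\Lambda'=H_0(I+iK),\qquad(I-iK)H_0(I+iK)=N_0,$$

for a Hermitian matrix $K$. If $Kw=\lambda w$ with $\|w\|=1$, the second equation gives $(1+\lambda^2)w^*H_0w=w^*N_0w$. Hence $\|K\|^2\le C\|N_0-H_0\|$.

Let $W_\perp$ be an orthonormal complement of $W$. The Schur complement formula gives

$$N_0-H_0=W^*(\hat N-\hat H)W+W^*\hat HW_\perp(W_\perp^*\hat HW_\perp)^{-1}W_\perp^*\hat HW.$$

By (9), $(\hat N-\hat H)^{1/2}W=O(\epsilon)$. Also $W_\perp^*\hat HW=W_\perp^*(\hat HW-W\Omega_0)=O(\epsilon)$. Both terms are thus $O(\epsilon^2)$, and $K=O(\epsilon)$. Since $H_0=\Omega_0+O(\epsilon)$, the claim follows.

*Step 4: the first-order term.* Let $\Omega_0e=\omega e$. Equation (10), applied to $e$, reads

$$\Phi_{11}(\omega)A^Te=\omega D^Te=\hat\Phi_{10}(\omega)e.$$

By Cauchy's formula,

$$A^T=\oint z\,\Phi_{11}(z)^{-1}D^T(z-\Omega_0)^{-1}dz=\oint\Phi_{11}(z)^{-1}\hat\Phi_{10}(z)(z-\Omega_0)^{-1}dz.\tag{B.6}$$

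The first equality holds for any right side $D$ in (10). It shows that $\|A\|\le C\|D\|$, so $A=O(\epsilon)$. Combining (B.2), (B.5), Step 3 and (B.6) gives

$$Z=-A^T+O(\epsilon^2).$$

In particular, $Z$ is real up to $O(\epsilon^2)$.

Put $G=\Gamma+\Gamma_0A$ and $G_0=\Gamma_0-\Gamma A^T$. These matrices are real, and $G^TG_0=0$. By (B.4), $\hat RG_0=G_0\Lambda+O(\epsilon^2)$. Taking imaginary parts gives

$$\hat MG_0=\hat H^{-1}G_0\operatorname{Im}\Lambda+O(\epsilon^2).$$

Both $\operatorname{Im}\Lambda$ and $G^T\hat H^{-1}G_0$ are $O(\epsilon)$. Therefore

$$\hat MG_0=O(\epsilon),\qquad G^T\hat MG_0=O(\epsilon^2).\tag{B.7}$$

*Step 5: the leading block.* Integrate the sample version of (A.2) along the line $\operatorname{Im}z=\delta$ and close the contour upward. This gives

$$I-\Pi=\frac1\pi\int_{\mathbb R+i\delta}\hat\Phi(z)^{-1}dz\;\hat M.$$

Multiply on the left by $\Gamma^T$ and use (B.1) and (B.3). The integral of $\Phi_{11}^{-1}$ can be shifted back to the real line, so

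$$\Gamma^T=J\,\Gamma^T\hat M+O(\epsilon),\qquad J=\frac1\pi\int_{\mathbb R}\Phi_{11}(t)^{-1}dt.$$

Since $c(1+t^2)I\preceq\Phi_{11}(t)\preceq C(1+t^2)I$, we have $cI\preceq J\preceq CI$. By Proposition 2, $M=\Gamma J^{-1}\Gamma^T$, so its nonzero eigenvalues are bounded below. We have shown that $\Gamma^T\hat M=J^{-1}\Gamma^T+O(\epsilon)$, and (B.7) gives $\hat M\Gamma_0=O(\epsilon)$. By symmetry, $\hat M=M+O(\epsilon)$.

Now express $\hat M$ in orthonormalized versions of $G$ and $G_0$. Its first diagonal block is at least $cI$, its second is $O(\epsilon)$, and its off-diagonal block is $O(\epsilon^2)$. The $\sin\Theta$ theorem of Davis and Kahan (1970) gives $P_{\tilde{\mathcal E}_u}=P_{\operatorname{span}(G)}+O(\epsilon^2)$. Finally,

$$P_{\operatorname{span}(G)}=P_{\mathcal E}+\Gamma_0A\Gamma^T+\Gamma A^T\Gamma_0^T+O(\epsilon^2).\qquad∎$$

**Application to model (1).** Assume the spectral bounds of Proposition 5 and (8). They hold eventually, for suitable constants, in the setting of Proposition 4. Let

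$$\epsilon_n=\max_l\big\{\|S_{(l)}-\Sigma_{(l)}\|+\|(b_{(l)}-\beta_{(l)})\Sigma_{X(l)}^{1/2}\|\big\}.$$

When $\epsilon_n$ is small, $\hat H-H$ and $\hat N-N$ are $O(\epsilon_n)$. Because $\Sigma_{(l)}\Gamma_0=H\Gamma_0$ and $\beta_{(l)}^T\Gamma_0=0$, both $(S_{(l)}-\hat H)\Gamma_0$ and $\Sigma_{X(l)}^{1/2}b_{(l)}^T\Gamma_0$ are $O(\epsilon_n)$. The sample version of (4) then gives (9) with $\epsilon=C\epsilon_n$.

We have $(S_{(l)}^{-1})_{01}=-\Omega_0^{-1}S_{(l)01}\Omega_{(l)}^{-1}+O(\epsilon_n^2)$. Hence $D=D_1+O(\epsilon_n^2)$, where

$$D_1=\sum_lf_{(l)}\big\{\Omega_0^{-1}\Gamma_0^Tb_{(l)}\Sigma_{X(l)}\eta_{(l)}^T+\Omega_0^{-1}S_{(l)01}-S_{(l)01}\Omega_{(l)}^{-1}\big\}.$$

Define $A_1$ by $T\operatorname{vec}(A_1)=\operatorname{vec}(D_1)$. By (B.6), $A=A_1+O(\epsilon_n^2)$. Proposition 3 now yields

$$(\tilde\beta_{(l)}-\beta_{(l)})\Sigma_{X(l)}^{1/2}=\big\{P_{\mathcal E}(b_{(l)}-\beta_{(l)})+\Gamma_0A_1\eta_{(l)}\big\}\Sigma_{X(l)}^{1/2}+O(\epsilon_n^2).\tag{B.8}$$

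**Proof of Proposition 4.** The moment conditions give $\epsilon_n=O_P(n^{-1/2})$. For an orthogonal matrix $(G,G_0)$ we have $|G^T\hat N^{-1}G|=|G_0^T\hat NG_0|/|\hat N|$. Monotonicity and strict concavity of the log determinant, followed by Fischer's inequality, give

$$F(G)\ge\sum_lf_{(l)}\log\big(|G^TS_{(l)}G|\,|G_0^TS_{(l)}G_0|\big)-\log|\hat N|\ge\sum_lf_{(l)}\log|S_{(l)}|-\log|\hat N|=:F_0.$$

Equality holds throughout exactly when $\operatorname{span}(G)$ is admissible for the matrices $(b_{(l)},S_{(l)})$. Apply this to the population matrices. It shows that $\mathcal E$ is the unique minimizer in dimension $u$, and that $F-F_0$ has a positive minimum in every smaller dimension. Uniform convergence on the Grassmann manifold gives $\hat{\mathcal E}\to\mathcal E$ in probability.

Parametrize nearby subspaces by $G=\Gamma+\Gamma_0B$. Then $F$ is given by (3) minus $2\log|G^TG|$, and is smooth in $B$ and the sample matrices. Its gradient at $B=0$ is

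$$2\Big\{\sum_lf_{(l)}S_{(l)01}S_{(l)11}^{-1}-\hat N_{00}^{-1}\hat N_{01}\Big\}=-2D+O(\epsilon_n^2).$$

Its population version satisfies

$$F(B)-F(0)=\operatorname{tr}\big(H_{11}^{-1}B^T\Omega_0B+N_{11}B^T\Omega_0^{-1}B-2B^TB\big)+O(\|B\|^4).$$

The quadratic term is $\operatorname{vec}(B)^TT\operatorname{vec}(B)$. The matrix $T$ is positive definite, because it is orthogonally similar to the direct sum of the matrices $\Phi_{11}(\omega)/\omega$ over the eigenvalues $\omega$ of $\Omega_0$.

Expanding the equation that sets the gradient to zero gives first $\hat B=O_P(n^{-1/2})$, and then $\hat B=A+O_P(n^{-1})$. Together with Proposition 3, this proves the first two bounds in (a). The gradient vanishes at $\hat B$, so $F(\tilde{\mathcal E}_u)-F(\hat{\mathcal E})=O_P(n^{-2})$. This is the third bound.

For (b), repeat the argument with one group, replacing the residual covariance by $\hat H$ and the fitted part by $\hat N-\hat H$. By Proposition 1, the population minimizer and Hessian are unchanged. The gradient is again $-2D+O(\epsilon_n^2)$, since

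$$\hat H_{01}\hat H_{11}^{-1}=-\{(\hat H^{-1})_{00}\}^{-1}(\hat H^{-1})_{01}.$$

For (c), $F-F_0$ is a smooth nonnegative function of $B$ and the matrices $(b_{(l)},S_{(l)})$. It vanishes at $B=0$ and the population values. So $F(\tilde{\mathcal E}_u)-F_0=O_P(n^{-1})$. A dimension $k>u$ therefore improves $nF$ by at most $O_P(1)$, while its extra penalty diverges. A dimension $k<u$ loses an amount of order $n$, which exceeds the penalty it saves. ∎

**Proof of Proposition 5.** We use the Gaussian singular value bound of Davidson and Szarek (2001, Theorem II.13). For an $m\times k$ standard normal matrix, the largest singular value exceeds $\sqrt m+\sqrt k+t$ with probability at most $e^{-t^2/2}$. If $m\ge k$, the smallest falls below $\sqrt m-\sqrt k-t$ with probability at most $e^{-t^2/2}$.

The matrix $n_{(l)}^{1/2}\Sigma_{(l)}^{-1/2}(b_{(l)}-\beta_{(l)})\Sigma_{X(l)}^{1/2}$ is standard normal. The matrix $n_{(l)}S_{(l)}$ is Wishart with $n_{(l)}-p-1$ degrees of freedom. A union bound over the groups gives $\epsilon_n=O_P(\rho^{1/2})$. Part (a) follows from Proposition 3 and Weyl's inequality.

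For (b), multiply (B.8) by $a^T$ on the left and by the unit vector $\Sigma_{X(l)}^{-1/2}x$ on the right. The remainder is $O_P(\rho)$, which is $o_P\{(v/n)^{1/2}\}$ by assumption.

The matrices $\Gamma^Tb_{(l)}$, $\Gamma_0^Tb_{(l)}$ and $S_{(l)}$ are independent, within and across groups. The first term of (B.8) is therefore independent of $A_1$. It is normal and contributes the first term of $V_{(l)}$.

Given $S_{(l)11}$, the vector $\operatorname{vec}(S_{(l)01})$ is $N(0,S_{(l)11}\otimes\Omega_0/n_{(l)})$. Hence, given all the $S_{(l)11}$, the vector $\sqrt n\operatorname{vec}(D_1)$ is centered normal with covariance

$$\tilde T=\sum_lf_{(l)}\big\{\eta_{(l)}\Sigma_{X(l)}\eta_{(l)}^T\otimes\Omega_0^{-1}+C_{(l)}(S_{(l)11}\otimes\Omega_0)C_{(l)}\big\},$$

where $C_{(l)}=I\otimes\Omega_0^{-1}-\Omega_{(l)}^{-1}\otimes I$. Replacing each $S_{(l)11}$ by $\Omega_{(l)}$ turns $\tilde T$ into $T$. Since $S_{(l)11}$ lies between $(1\pm\kappa\epsilon_n)\Omega_{(l)}$ in the Loewner order,

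$$(1-\kappa\epsilon_n)T\preceq\tilde T\preceq(1+\kappa\epsilon_n)T.$$

The linear part of $\sqrt n\,a^T(\tilde\beta_{(l)}-\beta_{(l)})x$ is thus conditionally centered normal with variance $v\{1+o_P(1)\}$. This proves (b). ∎
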